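# A Short Proof of the Relaxation Hierarchy for Quadratic Matching

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kezurer, Kovalsky, Basri and Lipman showed that their semidefinite relaxation of Quadratic Assignment Matching is tighter than the spectral relaxation and, for concave objectives, than the doubly-stochastic relaxation. We give a shorter proof. A single standard inequality yields both comparisons, so the spectral case needs no argument of its own. A single point, all of whose entries are equal, yields strict containment of the feasible sets. This point works for matchings of order $k$ between $n$ points whenever $n\ge2$ and $1\le k\le n$, which is exactly the range in which strictness holds.

We also reprove their result that a collection of sub-permutations of a common order is consistent if and only if its block matrix is positive semidefinite. The harder direction reduces to expanding one square.

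## 1. Introduction

Matching two shapes by comparing pairs of points leads to the Quadratic Assignment Matching (QAM) problem, in which a quadratic form $W$ is maximized over sub-permutation matrices. The problem is NP-hard and is usually replaced by a relaxation. Two common choices are the *spectral* relaxation, which keeps only the norm of a sub-permutation, and the *doubly-stochastic* relaxation, which keeps only the convex hull.

The main theorem of [KKBL15], given there as Propositions 2 and 3 together with Lemmas 1 and 2, places these relaxations in a hierarchy. Each has an equivalent semidefinite form, the doubly-stochastic one provided that $W\preceq0$. The intersection of the two forms is at least as tight as either, and the relaxation called QAM-SDP has a strictly smaller feasible set still.

The published proof has three parts: an eigen-decomposition for the spectral case, a trace inequality for the doubly-stochastic case, and a perturbation with a negative entry for strictness. We remove the first part by observing that it is the second part applied to a shifted objective. We replace the third by a constant point. The original example treats only $k=n$, whereas the constant point treats all $n\ge2$ and $1\le k\le n$. It also gives a concave objective for which QAM-SDP has a strictly better optimal value than both standard relaxations.

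The longest proof in [KKBL15] concerns their remaining theoretical result on collections of shapes. We shorten it as well, in Section 5. Apart from elementary matrix algebra, all our proofs use just one fact: a positive semidefinite (PSD) matrix factors as $VV^T$.

## 2. Previous work

**Relaxations of quadratic matching.** The spectral relaxation was proposed in [LH05], and the doubly-stochastic relaxation is analyzed in [ABK14]. Lifted semidefinite relaxations of quadratic assignment appear in [ZKRW98]. The programs and the hierarchy considered here are those of [KKBL15].

**Shifting the objective.** Adding a multiple of the identity to $W$ is a known device [FJBd13, DML17, BTM18]. The closest work is [DML17]. For full permutations, it identifies the intersection of the two semidefinite forms with a shifted quadratic program, and it takes from [KKBL15] the equivalence of those forms with the standard relaxations. We use the shift to prove the spectral equivalence itself. Neither the shift nor our Lemma 1 is new. In particular, the first inequality of that lemma is the one used in [KKBL15, Lemma 2].

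**Consistent collections.** [HG13] characterized consistent permutations by a PSD constraint, and [CGH14] used such constraints for partial maps. The version for sub-permutations of a common order is [KKBL15, Proposition 4]. It can also be deduced, with a counting argument, from the classification of binary PSD matrices in [LS12]. Our proof does not need that classification. It tests the block matrix against vectors built from the maps themselves, an idea which, to our recollection, already underlies the proof in [HG13].

## 3. Problem statement

Fix integers $n\ge1$ and $0\le k\le n$. Let $\Pi_n^k$ consist of the $n\times n$ binary matrices that have exactly $k$ ones, no two in the same row or column. For an $n\times n$ matrix $X$, write $x\in\mathbb R^{n^2}$ for its column stack. The QAM problem is

$$\max_{X\in\Pi_n^k}\ x^TWx. \tag{1}$$

We take $W$ to be symmetric, since passing to its symmetric part does not change the objective.

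Every relaxation below maximizes $\operatorname{tr}(WY)$ over pairs $(X,Y)$, where $Y$ is a symmetric $n^2\times n^2$ matrix standing for $xx^T$. The entry $Y_{qrst}$ stands for $X_{qr}X_{st}$. We denote the feasible set of a program (R) by $\mathcal F(\mathrm R)$ and its optimal value by $p(\mathrm R)$. Thus a smaller value means a tighter bound.

## 4. Quadratic assignment matching relaxation

### 4.1. Lifted relaxations

The spectral relaxation, the doubly-stochastic relaxation, their semidefinite forms and the hybrid of these have the following constraints.

| Program | Constraint on $X$ | Constraint on the trace | Lifting constraint |
|---|---|---|---|
| (S) | none | $\operatorname{tr}Y=k$ | $Y=xx^T$ |
| (S′) | none | $\operatorname{tr}Y=k$ | $Y\succeq xx^T$ |
| (DS) | $X\in\operatorname{conv}\Pi_n^k$ | none | $Y=xx^T$ |
| (DS′) | $X\in\operatorname{conv}\Pi_n^k$ | none | $Y\succeq xx^T$ |
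| (H) | $X\in\operatorname{conv}\Pi_n^k$ | $\operatorname{tr}Y=k$ | $Y\succeq xx^T$ |

The hybrid (H) is program (6) of [KKBL15].

### 4.2. Relation to spectral and doubly-stochastic relaxations

The first half of the main theorem is the following.

**Proposition 1** *For every symmetric $W$ we have $p(\mathrm S')=p(\mathrm S)$, and for $W\preceq0$ we have $p(\mathrm{DS}')=p(\mathrm{DS})$. Moreover, $\mathcal F(\mathrm H)=\mathcal F(\mathrm S')\cap\mathcal F(\mathrm{DS}')$. Hence $p(\mathrm H)\le p(\mathrm S)$ always, and $p(\mathrm H)\le p(\mathrm{DS})$ when $W\preceq0$.*

Both equalities of values come from one lemma.

**Lemma 1** *If $A\preceq0$ and $Y\succeq xx^T$, then $\operatorname{tr}(AY)\le x^TAx\le0$.*

*Proof* Write $Y=xx^T+VV^T$. Then $\operatorname{tr}(AY)=x^TAx+\sum_v v^TAv$, where $v$ runs over the columns of $V$, and no term on the right is positive. □

*Proof of Proposition 1* The intersection formula can be read from the table. Each primed feasible set contains the unprimed one, so it remains to bound the primed values from above.

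For (DS′), take $A=W$ in Lemma 1. This gives $\operatorname{tr}(WY)\le x^TWx\le p(\mathrm{DS})$.

For (S′), take $A=W-\mu I$, where $\mu=\max_{\|u\|=1}u^TWu$. This gives $\operatorname{tr}(WY)\le\mu\operatorname{tr}Y=k\mu$, and $k\mu=p(\mathrm S)$ by scaling. □

The hypothesis $W\preceq0$ is also made in [KKBL15], and it is necessary. If $u^TWu>0$, then the choice $Y=xx^T+tuu^T$ with $t\to\infty$ shows that (DS′) is unbounded.

### 4.3. Tightening the relaxation

QAM-SDP, which we abbreviate to (Q), is program (7) of [KKBL15]. It consists of (H) together with

$$Y_{qrst}\ge0, \tag{2a}$$

$$\sum_{qrst}Y_{qrst}=k^2, \tag{2b}$$

$$Y_{qrst}\le\begin{cases}0,&\text{if exactly one of } q=s,\ r=t\text{ holds},\\ \min\{X_{qr},X_{st}\},&\text{otherwise.}\end{cases} \tag{2c}$$

This is a relaxation of (1). Indeed, for $X\in\Pi_n^k$ the matrix $Y=xx^T$ is binary with $k^2$ ones, of which $k$ lie on the diagonal. It satisfies (2c) because $X$ is binary and has no two ones in a row or column.

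By definition $\mathcal F(\mathrm Q)\subseteq\mathcal F(\mathrm H)$, so $p(\mathrm Q)\le p(\mathrm H)$ for every $W$. The second half of the main theorem says that the inclusion is strict.

**Proposition 2** *If $n\ge2$ and $1\le k\le n$, then*

$$\mathcal F(\mathrm Q)\subsetneq\mathcal F(\mathrm H)=\mathcal F(\mathrm S')\cap\mathcal F(\mathrm{DS}').$$

*Proof* Set every entry of both $X$ and $Y$ equal to $\theta=k/n^2$, and let $J$ be the $n^2\times n^2$ matrix of ones. By symmetry, $X$ is the average of the members of $\Pi_n^k$. Also $\operatorname{tr}Y=k$ and $Y-xx^T=\theta(1-\theta)J\succeq0$. So $(X,Y)\in\mathcal F(\mathrm H)$. But the entries of $Y$ add up to $kn^2>k^2$, which violates (2b). □

This completes the proof of the main theorem. The cases left out of Proposition 2 are true exceptions: for $k=0$ both sets are the single point $(0,0)$, and for $n=k=1$ both are the single point $(1,1)$.

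The constant point also separates optimal values, for the same range of $n$ and $k$. Take $W=J-n^2I$, which is negative semidefinite by the Cauchy–Schwarz inequality. The objective equals $k^2-kn^2$ on all of $\mathcal F(\mathrm Q)$, and it equals $0$ at the constant point. Therefore

$$p(\mathrm Q)<0\le p(\mathrm H)\le\min\{p(\mathrm S),\,p(\mathrm{DS})\}.$$

## 5. Consistent collection matching

Now consider $m$ shapes and maps $X^{ij}\in\Pi_n^k$ for all $1\le i,j\le m$, including $i=j$. As in [KKBL15], the maps are *consistent* if

$$X^{\ell i}X^{ij}=X^{\ell j}\qquad\text{for all }\ell,i,j. \tag{3}$$

Let $\mathbf X$ be the $mn\times mn$ matrix with blocks $X^{ij}$. The notation $\mathbf X\succeq0$ includes symmetry. The next statement is Proposition 4 of [KKBL15], and Appendix A gives our proof.

**Proposition 3** *Suppose that every block $X^{ij}$ lies in $\Pi_n^k$. Then the maps are consistent if and only if $\mathbf X\succeq0$.*

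## 6. Concluding remarks

The hierarchy of [KKBL15] follows from one inequality, used with two choices of $A$, and one constant point. The original argument was already brief, so the saving is modest: one of its three parts disappears, and another becomes simpler while covering partial matchings.

The saving for collections is larger. The original proof uses a Schur complement with a singular block, a pseudo-inverse, a range condition and a separate analysis of the diagonal blocks. Equation (4) below replaces all of these.

As in [KKBL15], these results compare relaxations with one another. They do not assert that QAM-SDP is exact, or that its bound is strictly better for every $W$.

## A. Consistency constraint

*Proof of Proposition 3* Suppose $\mathbf X\succeq0$, and factor it so that $X^{ij}=V_i^TV_j$ for all $i,j$. Fix $i,j$ and put $P=X^{ij}$. Then

$$\|V_iP-V_j\|_F^2=\operatorname{tr}(P^TX^{ii}P)-2\operatorname{tr}(P^TP)+\operatorname{tr}X^{jj}\le k-2k+k=0. \tag{4}$$

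Here the first trace is a sum of $k$ diagonal entries of the binary matrix $X^{ii}$, the second counts the $k$ ones of $P$, and the third counts at most the $k$ ones of $X^{jj}$. Hence $V_iX^{ij}=V_j$. Multiplying on the left by $V_\ell^T$ gives (3).

Conversely, assume (3). Each $X^{ii}$ is idempotent of rank $k$, so $\operatorname{tr}(X^{ij}X^{ji})=\operatorname{tr}X^{ii}=k$. The left side counts the positions at which $X^{ij}$ and $(X^{ji})^T$ both have a one. Each of these matrices has only $k$ ones, so they are equal and $\mathbf X$ is symmetric. Summing (3) over $i$ gives $\mathbf X^2=m\mathbf X$, and therefore $\mathbf X=\frac1m\mathbf X^T\mathbf X\succeq0$. □
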